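\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}

\title{Dimension-free rates for empirical risk minimization over functions of a jump process with bounded sectional variation norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed dimension $d$, empirical risk minimization over functions with bounded sectional variation norm converges at rate $n^{-1/3}$, up to a power of $\log n$ that grows with $d$. We ask what remains of this rate when the covariates are repeated measurements of one jump process, so that $d$ can be made arbitrarily large by monitoring more often.

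For a process with finitely many states, the answer depends on how quickly a coordinate can fall and rise again in two consecutive jumps. If the length $\ell$ of such a dip has density of order $\ell^{\alpha-1}$, the minimax rate under dense monitoring is exactly $n^{-\alpha/(2+2\alpha)}$ for $0<\alpha<2$, and it is $n^{-1/3+o(1)}$ for $\alpha\ge2$. Every non-constant finite Markov chain therefore has one of two rates: exactly $n^{-1/4}$ if it can dip, and $n^{-1/3+o(1)}$ if it cannot. For Poisson counts of total intensity $\lambda$ we also find the second-order term, with its constant: the rate is $n^{-1/3}\exp\{(\frac12+o(1))(\sqrt\lambda\log n/(3\pi))^{2/3}\}$. The empirical risk minimizer attains all of these rates, uniformly over the monitoring times.
\end{abstract}

\section{Introduction}

\paragraph{Regression on a monitored trajectory.} Each subject of a longitudinal study carries a right-continuous, piecewise constant process $X=(X_t)_{t\in[0,1]}$, with $X_t=(X_{t,1},\dots,X_{t,q})\in\mathbb R^q$. Its coordinates may record treatment status, disease stage, or numbers of past events. We observe $X$ on a finite set of times $T\subset[0,1]$, together with an outcome $Y$. The covariate vector $X_T=(X_t)_{t\in T}$ has dimension $d=q|T|$. The subjects $(X^{(i)},Y^{(i)})$, $i\le n$, are independent with law $P_0$, and $P_n$ is their empirical distribution.

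\paragraph{Function class and estimator.} Map each coordinate into $[0,1]$ by a strictly increasing function. Let $\mathcal F_{T,M}$ consist of the functions of $X_T$ given by a càdlàg function on $[0,1]^d$ with sectional variation norm at most $M$. Section \ref{sec:general} describes this class explicitly. Fix $B\ge1$ and a loss $L$, and for $M\ge1$ put
\[
\Theta=\{\theta\in\mathcal F_{T,M}:\|\theta\|_\infty\le B\},\qquad \hat\theta_n\in\arg\min_{\theta\in\Theta}P_nL(\theta).
\]
When $M\le B$ the supremum norm constraint is void, and $\hat\theta_n$ is the highly adaptive lasso.

\citet{BvdL} proved the rate $n^{-1/3}(\log n)^{2(d-1)/3}$ for this estimator in fixed dimension, and recommended it for high-dimensional problems. That expression stops tending to zero when $d$ is of order $\log n/\log\log n$. However, monitoring a jump process more often increases $d$ while adding little randomness. It is natural to ask for the rate that holds for all $T$ at once.

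\paragraph{Rate of convergence results.} We answer this question with matching upper and lower bounds. Theorem \ref{thm:multi} treats processes with finitely many states. As the law of their shortest sojourns varies, every exponent in $(0,1/3]$ occurs, and below $1/3$ there is no logarithmic factor. A single binary Markov covariate that can switch both ways gives the rate $n^{-1/4}$ exactly. For such a covariate no estimator can guarantee the $o(n^{-1/4})$ accuracy that motivated the highly adaptive lasso in \citet{vdL}. Theorem \ref{thm:count} shows that counting processes with bounded intensities keep the exponent $1/3$, and identifies the factor that replaces the power of $\log n$.

\paragraph{Related work and contributions.} The closest results are the fixed-dimensional risk bounds of \citet{BvdL}, \citet{FGS} and \citet{KG}. They rest on entropy bounds for distribution functions \citep{BGL,Gao}. The small ball problem that governs the metric entropy in fixed dimension was recently settled by \citet{BNU}. In all of these bounds the power of the logarithm grows with the dimension, or with the interaction order if that is restricted. \citet{RGvdL} apply the highly adaptive lasso to event histories, relying on fixed-dimensional rates. \citet{KZ} study the events $\{X\ge g\}$ that generate our class, and prove limit theorems for randomly shifted processes over compact families of functions $g$.

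To our knowledge, the rates below are the first sharp ones for this estimator that are uniform in the monitoring times. They do not follow from general theorems on convex hulls. For a generating class whose entropy is a power of $1/\epsilon$, those theorems give at best $\epsilon^{-2}$ up to logarithms \citep{CKP}, which corresponds to the rate $n^{-1/4}$.

Several of our tools are borrowed. We use the offset symmetrization of \citet{LRS}, the splitting of a convex hull into a finite-dimensional part and a remainder as in \citet{BKP}, and hyperbolic cross approximation with explicit constants in the spirit of \citet{KSU}. The main new step is to sort the paths by the scale of their shortest excursion below a level, and to balance approximation against combinatorial complexity separately at each scale.

\section{Representation by orthants and a general risk bound}\label{sec:general}

For $g=(g_t)_{t\in T}$ with $g_t\in[-\infty,\infty]^q$, define the \emph{orthant}
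\[
A_g=\{x:x_t\ge g_t\text{ for all }t\in T\},
\]
where vectors are compared coordinatewise. A càdlàg function of bounded sectional variation is the distribution function of a signed measure, and its norm is the total variation of that measure \citep{GvdLW,AD}. Hence
\begin{equation}\label{eq:rep}
\mathcal F_{T,M}=\Big\{\int\one_{A_g}\,\mu(dg):\|\mu\|_{TV}\le M\Big\}.
\end{equation}
Common summaries of a path have bounded norm however large $T$ is. For a binary process, the cumulative exposure $\sum_tw_tX_t$ has norm at most $\sum_t|w_t|$. The indicator $\prod_{t\in S}X_t$ of uninterrupted exposure has norm at most one, and so does $\exp\{-\sum_tw_t(1-X_t)\}$ for $w_t\ge0$.

\begin{assumption}[Loss]\label{as:loss}
We have $L(\theta)(x,y)=\tilde L(\theta(x),y)$, where $\tilde L(\cdot,y)$ is $\Lambda$-Lipschitz on $[-B,B]$. There is $\theta_0\in\Theta$ such that, for all $\theta\in\Theta$,
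\[
d_0^2(\theta,\theta_0):=P_0L(\theta)-P_0L(\theta_0)\ \ge\ \Lambda^{-1}\|\theta-\theta_0\|_{P_0,2}^2.
\]
\end{assumption}

Since $\Theta$ is convex, this holds for least squares with $|Y|\le B$ and for logistic regression, with $\theta_0$ the risk minimizer over $\Theta$ and $\Lambda$ depending only on $B$ \citep[section 4]{BvdL}.

\begin{definition}[Minimax risk]
Fix the law of $X$. Let $\mathcal R_n(T,M)=\inf_{\tilde\theta}\sup E\|\tilde\theta-\theta_0\|_{P_0,2}^2$. The infimum is over all estimators. The supremum is over the conditional laws of $Y\in[-1,1]$ for which $\theta_0=E[Y\mid X_T]$ belongs to $\Theta$.
\end{definition}

An upper bound on $E\,d_0^2(\hat\theta_n,\theta_0)$ for least squares is also an upper bound on $\mathcal R_n$. Our lower bounds use the regular schedules $T_m=\{1/m,2/m,\dots,1\}$. Throughout, constants hidden in $\lesssim$, $\asymp$ and $o(\cdot)$ depend on the constants in the assumptions, but never on $T$ or $M$. In particular $M$ may grow with $n$, as it does along a sieve.

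Both upper bounds come from the next proposition. Write $\|f\|_n^2=P_nf^2$. The sets and spaces in its statement may depend on the whole path, since they appear only in the analysis.

\begin{proposition}\label{prop:general}
Suppose that assumption \ref{as:loss} holds. Let $(\Omega_a)$ be a finite measurable partition of the path space, and let $V_a$ be finite-dimensional spaces of measurable functions. Let $\Delta_a$ be the number of distinct vectors $(\one_{A_g\cap\Omega_a}(X^{(i)}))_{i\le n}$ as $g$ varies, and put
\[
H_a=E\log(2\Delta_a),\qquad p_a=E\sup_g\inf_{v\in V_a}\|\one_{A_g\cap\Omega_a}-v\|_n^2.
\]
Then
\[
E\,d_0^2(\hat\theta_n,\theta_0)\lesssim\sum_a\Big(\frac{\dim V_a}{n}+M\sqrt{\frac{p_aH_a}{n}}\Big).
\]
\end{proposition}

\section{Rate of convergence for multi-state processes}

Let $X$ take values in a finite set $\mathcal E\subset\mathbb R^q$ and make a finite number $N$ of jumps. A path with $N=k$ is described by its successive states $e=(e_0,\dots,e_k)$ and its jump times $0<\tau_1<\dots<\tau_k<1$.

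\begin{definition}[Dip]
A triple of states $(x,x',x'')$ is a \emph{dip} if $x'_l<\min(x_l,x''_l)$ for some coordinate $l$. An index $1\le i<k$ is a dip of $e$ if $(e_{i-1},e_i,e_{i+1})$ is a dip.
\end{definition}

\begin{assumption}[Upper bound on short dips]\label{as:upper}
There are $\alpha>0$ and $K\ge1$ such that, for every $e$, the law of the jump times restricted to the event that the state sequence is $e$ has Lebesgue density at most
\begin{equation}\label{eq:density}
K^{k+1}\prod_{i\text{ dip of }e}(\tau_{i+1}-\tau_i)^{\alpha-1}.
\end{equation}
\end{assumption}

Any process with bounded transition intensities satisfies this with $\alpha=1$, whatever their dependence on the past. The number of jumps need not be bounded.

\begin{assumption}[Non-degeneracy]\label{as:lower}
There is $c>0$ for which the following holds. If $\alpha<2$, there is a dip $(x,x',x'')$ such that, for $1/3<u<v<2/3$,
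\[
P_0\big(X\text{ runs through exactly }x,x',x''\text{ on }[\tfrac13,\tfrac23],\text{ jumping in }du\text{ and }dv\big)\ge c\,(v-u)^{\alpha-1}du\,dv.
\]
If $\alpha\ge2$, there are states $x\ne x'$ such that, for $1/3<u<2/3$,
\[
P_0\big(X\text{ runs through exactly }x,x'\text{ on }[\tfrac13,\tfrac23],\text{ jumping in }du\big)\ge c\,du.
\]
\end{assumption}

\begin{theorem}\label{thm:multi}
Suppose that assumptions \ref{as:loss} and \ref{as:upper} hold.
\begin{enumerate}
\item[(i)] Let $0<\alpha<2$. For every $n$ and every finite $T$,
\[
E\,d_0^2(\hat\theta_n,\theta_0)\lesssim M\,n^{-\alpha/(1+\alpha)}.
\]
Under assumption \ref{as:lower}, $\mathcal R_n(T_m,M)\gtrsim n^{-\alpha/(1+\alpha)}$ for all large $n$ and all $m\ge n^{1/(1+\alpha)}$.
\item[(ii)] Let $\alpha\ge2$. For every $\epsilon>0$ there is $C_\epsilon$ such that, for every $n$ and every finite $T$,
\[
E\,d_0^2(\hat\theta_n,\theta_0)\le C_\epsilon M\,n^{-2/3+\epsilon}.
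\]
Under assumption \ref{as:lower}, $\mathcal R_n(T_m,M)\gtrsim n^{-2/3}$ for all large $n$ and all $m\ge n^{1/3}$.
\end{enumerate}
\end{theorem}

The exponent has a simple source. One orthant can allow or forbid a dip in each of about $1/h$ windows of length $h$, and its norm is one regardless of these choices. A dip falls inside a given window with probability about $h^{1+\alpha}$. The choices cannot be learned when $nh^{1+\alpha}\approx1$, and the resulting squared error is $h^\alpha$. The upper bound says that, for $\alpha<2$, mixtures of orthants and interactions between any number of jumps cost only a constant factor more. We do not determine the subpolynomial factor in (ii), and we do not claim that the dependence on $M$ is optimal.

\section{Applications of theorem \ref{thm:multi}}

In this section $M$ is fixed and $m\ge n$. Each rate is attained by the least-squares estimator over $\Theta$.

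\subsection{Markov chains}

\begin{corollary}
Let $X$ be a time-homogeneous Markov chain on a finite subset of $\mathbb R^q$ that jumps with positive probability. Then $\mathcal R_n(T_m,M)\asymp n^{-1/2}$ if the chain has a dip with positive probability, and $\mathcal R_n(T_m,M)=n^{-2/3+o(1)}$ otherwise.
\end{corollary}

\begin{proof}
The density of a path is the product of an initial probability, its transition rates, and an exponential factor bounded above and below. If a dip is possible, assumptions \ref{as:upper} and \ref{as:lower} hold with $\alpha=1$. Otherwise sequences with dips have density zero, and both assumptions hold with $\alpha=2$.
\end{proof}

Progressive disease models, whose coordinates never decrease, belong to the second case. So do some recurrent chains, such as the cycle $(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0)$, in which consecutive jumps move different coordinates.

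\subsection{Interrupted treatment}

Let $X_t\in\{0,1\}$ start at $1$ and alternate between independent on-periods and off-periods. The on-periods have a common exponential law. The off-periods have a common gamma or Weibull law with shape $\alpha$.

\begin{corollary}
For this process $\mathcal R_n(T_m,M)\asymp n^{-\alpha/(1+\alpha)}$ if $\alpha<2$, and $\mathcal R_n(T_m,M)=n^{-2/3+o(1)}$ if $\alpha\ge2$. In particular $\mathcal R_n^{1/2}=o(n^{-1/4})$ if and only if $\alpha>1$. If the covariate is coded as $1-X$ instead, then $\mathcal R_n(T_m,M)\asymp n^{-1/2}$ for every $\alpha\ge1$.
\end{corollary}

\begin{proof}
The dips of $X$ are its completed off-periods, whose density is of order $\ell^{\alpha-1}$ on $(0,1]$. This gives assumption \ref{as:upper}, and paths without a jump before time $1/3$ give assumption \ref{as:lower}. When $\alpha\ge1$ all sojourn densities are bounded, so $1-X$ satisfies assumption \ref{as:upper} with exponent $1$. Paths that switch off before time $1/6$ and then have exactly one on-period inside $(1/3,2/3)$ give assumption \ref{as:lower} with exponent $1$.
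\end{proof}

In fixed dimension, exchanging the labels $0$ and $1$ replaces the norm by an equivalent one. Under dense monitoring it can change the exponent of the rate.

\section{Rate of convergence for counting processes}

Now let $X_{t,l}$ be the number of events of type $l$ up to time $t$, with $X_0=0$.

\begin{assumption}[Domination by a Poisson process]\label{as:count}
The law of $X$ has density at most $K$ with respect to that of $q$ independent Poisson processes with rates $\lambda_1,\dots,\lambda_q>0$.
\end{assumption}

By the likelihood formula for point processes, this holds with $K=e^{\lambda_1+\dots+\lambda_q}$ if events are never simultaneous and the intensity of type $l$ is at most $\lambda_l$.

\begin{theorem}\label{thm:count}
Suppose that assumptions \ref{as:loss} and \ref{as:count} hold. Put $\lambda=\sum_l\lambda_l$ and
\[
\Psi_n=\Big(\frac{\sqrt\lambda\,\log n}{3\pi}\Big)^{2/3}.
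\]
Then, uniformly over finite sets $T$,
\[
E\,d_0^2(\hat\theta_n,\theta_0)\le M\,n^{-2/3}e^{(1+o(1))\Psi_n}.
\]
If the coordinates are independent Poisson processes with rates $\lambda_l$, then, uniformly over $m\ge n$,
\[
\mathcal R_n(T_m,M)\ge n^{-2/3}e^{(1-o(1))\Psi_n}.
\]
\end{theorem}

The correction exceeds every power of $\log n$. The lower bound shows that it is caused by the rare subjects with about $\Psi_n$ events. The upper bound applies to any multi-state process with bounded intensities once it is coded by the cumulative counts of its transitions. Such a recoding changes the class $\mathcal F_{T,M}$, and hence the assumption made on the regression function.

\appendix

\section{Proof of the general risk bound, and a lemma for lower bounds}

\begin{proof}[Proof of proposition \ref{prop:general}]
For $f=\theta-\theta_0$ with $\theta\in\Theta$, put $\ell_f=L(\theta)-L(\theta_0)$ and $h_f=2\ell_f-cf^2$, where $c=1/(2\Lambda)$. Let $\langle\cdot,\cdot\rangle_n$ be the inner product of $\|\cdot\|_n$.

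\paragraph{Step 1: Reduction to a Gaussian process.} For $f=\hat\theta_n-\theta_0$ we have $P_n\ell_f\le0$ and $P_0\ell_f\ge2cP_0f^2$. Therefore
\[
P_0\ell_f\le2(P_0-P_n)\ell_f-2cP_0f^2=(P_0-P_n)h_f-c(P_0+P_n)f^2.
\]
Take the supremum over $f$ and then expectations. By Jensen's inequality we may replace $P_0$ by the empirical measure of an independent second sample. The last term is then invariant under swapping paired observations. With independent random signs $\varepsilon_i$, we get
\[
E\,d_0^2(\hat\theta_n,\theta_0)\le2E\sup_f\big\{\langle\varepsilon,h_f\rangle_n-c\|f\|_n^2\big\}.
\]
At each observation, $h_f$ is a $(2\Lambda+4Bc)$-Lipschitz function of $f$. We use the contraction inequality: if the $\varphi_i$ are $1$-Lipschitz and $u$ is arbitrary, then $E\sup_f\{\sum_i\varepsilon_i\varphi_i(f_i)+u(f)\}\le E\sup_f\{\sum_i\varepsilon_if_i+u(f)\}$. Another use of Jensen's inequality replaces the signs by independent standard Gaussians $\xi_i=\varepsilon_i|\xi_i|$. For a constant $C$ depending only on $B$ and $\Lambda$, this gives
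\[
E\,d_0^2(\hat\theta_n,\theta_0)\le2E\sup_f\big\{C\langle\xi,f\rangle_n-c\|f\|_n^2\big\}.
\]

\paragraph{Step 2: Projection.} Condition on the sample. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the restriction of $\sum_aV_a$ to the sample. Since $f\in\mathcal F_{T,2M}$, the representation \eqref{eq:rep} yields
\[
C\langle\xi,f\rangle_n-c\|f\|_n^2\le\frac{C^2}{4c}\|\Pi\xi\|_n^2+2CM\sum_a\max_g\big|\langle\xi,(I-\Pi)\one_{A_g\cap\Omega_a}\rangle_n\big|.
\]
The mean of $\|\Pi\xi\|_n^2$ is at most $\sum_a\dim V_a/n$. Let $\hat p_a$ be the random variable whose mean is $p_a$. The $a$th maximum involves at most $\Delta_a$ centered Gaussians of variance at most $\hat p_a/n$. Its conditional mean is thus at most $(2\hat p_a\log(2\Delta_a)/n)^{1/2}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

For any part of the partition we may take $V_a=\{0\}$, in which case
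\begin{equation}\label{eq:trivial}
p_a\le P_0(\Omega_a),\qquad H_a\le1+nP_0(\Omega_a).
\end{equation}

Our lower bounds use the following form of Assouad's lemma, where $|\omega-\omega'|$ is the Hamming distance.

\begin{lemma}\label{lem:assouad}
Let $\theta_\omega\in\mathcal F_{T,1}$ for $\omega\in\{0,1\}^r$. Suppose that $\|\theta_\omega-\theta_{\omega'}\|_{P_0,2}^2$ is at least $c_1|\omega-\omega'|/n$ for all pairs, and at most $c_2/n$ when $|\omega-\omega'|=1$. Then $\mathcal R_n(T,M)\ge cr/n$, where $c>0$ depends only on $c_1$ and $c_2$.
\end{lemma}

\begin{proof}
Let $Y\in\{-1,1\}$ have conditional mean $\theta_\omega/2\in\Theta$. Two laws on $\{-1,1\}$ with means $y,y'\in[-1/2,1/2]$ have Kullback--Leibler divergence at most $\frac43(y-y')^2$. Neighboring $n$-sample laws therefore have divergence at most $c_2/3$. By \citet[theorem 2.12]{Tsy}, every estimator of $\omega$ has worst-case expected Hamming error at least $re^{-c_2/3}/4$. Apply this to the vertex nearest to a given estimator of the regression function, and use the triangle inequality.
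\end{proof}

\section{Proofs of theorem \ref{thm:multi} and preliminary results}

\subsection{Overview and preliminary lemmas}

We first partition the paths according to the dyadic scale of their shortest excursion below a level. This controls $H_a$. We then cut each part into cells on which every orthant is a box in the jump times, and approximate these boxes. This controls $p_a$. We discard the null event that a jump time is a dyadic rational or belongs to $T$. Dyadic intervals are half-open, except that the last one of each length contains $1$.

A \emph{threshold} is a pair $(l,y)$, where $y$ is a value of the $l$th coordinate on $\mathcal E$. There are at most $q|\mathcal E|$ thresholds. A \emph{spell} is an interval $[\tau_i,\tau_j)$ between two jump times that is a maximal interval on which $X_{t,l}<y$, for some threshold. If $j=i+1$, then $i$ is a dip. The spell is \emph{inside} an interval $I$ if $\tau_i,\tau_j\in I$.

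\begin{lemma}\label{lem:spell}
Suppose that assumption \ref{as:upper} holds with $0<\alpha\le2$. For every interval $I\subset[0,1]$, the expected number of jumps in $I$ is $\lesssim|I|$, and
\[
E\big[N\,\one\{\text{some spell is inside }I\}\big]\lesssim|I|^{1+\alpha}.
\]
\end{lemma}

The \emph{depth} of a path is the largest $a$ such that some spell is inside a dyadic interval of length $2^{-a}$. Paths without spells have depth $0$. Let $\Omega_a$ be the set of paths of depth $a$.

Given jump times $\tau_1,\dots,\tau_k$, let $I_i$ be the largest dyadic subinterval of $[0,1]$ that contains $\tau_i$ and no other jump time. We call $(I_1,\dots,I_k)$ the \emph{configuration}. Its members are the leaves of the binary trie built on the jump times. They are disjoint, and they do not change when each $\tau_i$ moves within $I_i$.

A \emph{cell} $\Gamma$ consists of the paths with a given state sequence and a given configuration. We identify it with $I_1\times\dots\times I_k$. The depth is constant on a cell, because a dyadic interval containing $\tau_i$ and $\tau_j$, with $i\ne j$, contains $I_i$ and $I_j$. For $\alpha\ge1$, let $w(\Gamma)$ be $\prod_i|I_i|$ times the supremum of \eqref{eq:density} over $\Gamma$, and let $k(\Gamma)$ be the number of jumps.

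\begin{lemma}\label{lem:cells}
Let $1\le\alpha\le2$, $1/2<s<1$ and $z\ge1$. With a constant that does not depend on $a$,
\[
\sum_{\Gamma\subset\Omega_a}z^{k(\Gamma)}w(\Gamma)^s\lesssim2^{a-(1+\alpha)sa}.
\]
\end{lemma}

Both lemmas are proved in subsection \ref{sub:technical}.

\subsection{Proof of the upper bounds}

Assumption \ref{as:upper} remains true when $\alpha$ is decreased. The upper bound in (ii) therefore follows from that in (i), and we assume $\alpha<2$. Put $J=\lfloor(\log_2n)/(1+\alpha)\rfloor$, so that
\[
2^{(1+\alpha)J}\le n,\qquad 2^J/n\asymp2^{-\alpha J}\asymp n^{-\alpha/(1+\alpha)}.
\]
We apply proposition \ref{prop:general} to $\Omega_0,\dots,\Omega_J$ and $\Omega_*=\bigcup_{a>J}\Omega_a$. Summing lemma \ref{lem:spell} over dyadic intervals gives
\begin{equation}\label{eq:mass}
E[(1+N)\one_{\Omega_a}]\lesssim2^{-\alpha a},\qquad P_0(\Omega_*)\lesssim2^{-\alpha J}.
\end{equation}
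By \eqref{eq:trivial}, the contribution of $\Omega_*$ is $\lesssim M2^{-\alpha J}$.

\paragraph{Step 1: Counting the orthants on the sample.} On $\mathcal E$-valued paths, a nonempty orthant has the form
\[
\bigcap_{(l,y)}\{X_{t,l}\ge y\text{ for all }t\in S_{l,y}\},\qquad S_{l,y}\subset T.
\]
Let $I$ be dyadic of length $2^{-a-1}$. A path in $\Omega_a$ satisfies the constraints in $S_{l,y}\cap I$ as soon as it satisfies the first and the last of them. Indeed, a violation between these two times would produce a spell inside $I$.

Let $n_I$ be the total number of jumps in $I$ of the sample paths that belong to $\Omega_a$. As $t$ runs through $I$, the vector of their states takes at most $n_I+1$ values. Hence
\[
\Delta_a\le1+\prod_I(n_I+2)^{2q|\mathcal E|}.
\]
By \eqref{eq:mass}, $E\sum_In_I\lesssim n2^{-\alpha a}$. Concavity of the logarithm now gives
\begin{equation}\label{eq:H}
H_a\lesssim2^a\log\big(2+n2^{-(1+\alpha)a}\big)\lesssim2^a(J-a+1).
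\end{equation}

If $\alpha<1$, take $V_a=\{0\}$. Then $p_a\lesssim2^{-\alpha a}$, and $\sum_{a\le J}(p_aH_a/n)^{1/2}\lesssim(2^{(1-\alpha)J}/n)^{1/2}\asymp2^{-\alpha J}$. This proves the bound in that case.

From now on let $1\le\alpha<2$, and fix $s$ with $1/2<s<1/\alpha$.

\paragraph{Step 2: The approximating spaces.} Fix $a\le J$ and put $\zeta=2^{-a-\alpha J}$, so that $\zeta\ge1/n$. Consider a cell $\Gamma\subset\Omega_a$ with $k$ jumps and weight $w$. For $b\in\{0,1,\dots\}^k$ write $|b|=\sum_ib_i$. A \emph{$b$-box} is a product of dyadic subintervals of the $I_i$ with lengths $2^{-b_i}|I_i|$. The $b$-boxes partition $\Gamma$ into $2^{|b|}$ sets, each of probability at most $w2^{-|b|}$.

Let $r=r(\Gamma)$ be the least nonnegative integer with $w4^{-r}<\zeta$. Let $V_a$ be spanned by the indicators of the $b$-boxes with $|b|<r(\Gamma)$, over all cells $\Gamma\subset\Omega_a$. These boxes satisfy $w4^{-|b|}\ge\zeta$. With $z_0=(1-2^{1-2s})^{-1}$, it follows that
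\begin{equation}\label{eq:dim}
\dim V_a\le\sum_\Gamma\sum_b2^{|b|}\Big(\frac{w(\Gamma)4^{-|b|}}{\zeta}\Big)^s=\zeta^{-s}\sum_\Gamma z_0^{k(\Gamma)}w(\Gamma)^s.
\end{equation}

\paragraph{Step 3: The approximation error.} On $\Gamma$, the state $X_t$ is constant if $t$ lies in no $I_i$. If $t\in I_i$, it depends only on whether $\tau_i\le t$. Thus $A_g\cap\Gamma$ is empty or a product of intervals $U_i\subset I_i$.

Up to its endpoints, $U_i$ is the disjoint union of its maximal dyadic subintervals, and at most two of these have any given length. Taking products writes $A_g\cap\Gamma$ as a disjoint union of boxes. The indicators of those with $|b|<r$ sum to an element of $V_a$.

Each remaining $b$-box lies in a $b'$-box with $b'\le b$ and $|b'|=r$. The $i$th side of that larger box is either a maximal dyadic subinterval of $U_i$, or meets both $U_i$ and its complement. There are at most four such intervals of each length. So, for every $g$, the squared empirical error on $\Gamma$ is at most
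\[
4^k\sum_{|b'|=r}\ \max_{Q\text{ a }b'\text{-box}}P_n(Q).
\]
If $r=0$, the maximum has mean at most $w$. If $r\ge1$, then $w4^{-r}\ge\zeta/4\ge1/(4n)$, and its mean is at most
\[
w2^{-r}+\Big(\sum_Q\operatorname{Var}P_n(Q)\Big)^{1/2}\le w2^{-r}+\sqrt{w/n}\le3w2^{-r}.
\]
In both cases, $w<\zeta4^r$ gives $w2^{-r}\le\zeta^{1-s}w^s2^{(1-2s)r}$. Summing over $b'$ and $\Gamma$, we obtain
\begin{equation}\label{eq:p}
p_a\le3\zeta^{1-s}\sum_\Gamma(4z_0)^{k(\Gamma)}w(\Gamma)^s.
\end{equation}

\paragraph{Step 4: Summing over depths.} Put $\kappa=1-s\alpha>0$. Lemma \ref{lem:cells}, \eqref{eq:dim} and \eqref{eq:p} give
\[
\dim V_a\lesssim2^{J-\kappa(J-a)},\qquad p_a\lesssim2^{-a-\alpha J}\,2^{J-\kappa(J-a)}.
\]
Together with \eqref{eq:H}, this yields
\[
\frac{\dim V_a}n+\sqrt{\frac{p_aH_a}n}\lesssim2^{-\alpha J}\,2^{-\kappa(J-a)/2}\sqrt{J-a+1}.
\]
The sum over $a\le J$ is $\lesssim2^{-\alpha J}$, and proposition \ref{prop:general} gives the result. \qed

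\subsection{Proof of the lower bounds}

\paragraph{Case 1: $\alpha<2$.} Take the dip of assumption \ref{as:lower} and a coordinate $l$ with $x'_l<y:=\min(x_l,x''_l)$. Choose a multiple $h$ of $1/m$ between $n^{-1/(1+\alpha)}$ and $2n^{-1/(1+\alpha)}$. Choose points $t_0<\dots<t_{2r}$ of $T_m\cap(1/3,2/3)$ with spacing $h$ and $r\asymp1/h$. Let $\theta_\omega$ be the indicator of the orthant that requires $X_{t,l}\ge y$ at $t_0,t_2,\dots,t_{2r}$, and at those $t_{2j-1}$ for which $\omega_j=0$.

Changing $\omega_j$ affects $\theta_\omega$ only on paths with a spell inside $[t_{2j-2},t_{2j}]$. By lemma \ref{lem:spell}, these have probability $\lesssim1/n$. Next, let $G_j$ be the event that $X$ runs through exactly $x,x',x''$ on $[1/3,2/3]$, jumping once in $(t_{2j-2},t_{2j-1})$ and once in $(t_{2j-1},t_{2j})$. The $G_j$ are disjoint, $P_0(G_j)\gtrsim h^{1+\alpha}\ge1/n$, and $\theta_\omega=\omega_j$ on $G_j$. Lemma \ref{lem:assouad} gives $\mathcal R_n\gtrsim r/n\asymp n^{-\alpha/(1+\alpha)}$.

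\paragraph{Case 2: $\alpha\ge2$.} Take $l$ with $x_l\ne x'_l$, and put $y=\max(x_l,x'_l)$. Choose $t_0<\dots<t_r$ in $T_m\cap(1/3,2/3)$ with spacing $h\asymp n^{-1/3}$ and $r\asymp1/h$. Put
\[
\theta_\omega=\frac1{2r}\sum_{j=1}^r\omega_j\big(\one\{X_{t_j,l}\ge y\}-\one\{X_{t_{j-1},l}\ge y\}\big)\in\mathcal F_{T_m,1}.
\]
By lemma \ref{lem:spell} with exponent $2$, neighbors have squared distance $\lesssim h/r^2\asymp1/n$. Consider the event that the only jump in $[1/3,2/3]$ goes from $x$ to $x'$ and lies in $(t_{j-1},t_j)$. It has probability $\gtrsim h$, and on it $\theta_\omega=\pm\omega_j/(2r)$ with a fixed sign. These events are disjoint, so lemma \ref{lem:assouad} gives $\mathcal R_n\gtrsim n^{-2/3}$. \qed

\subsection{Proofs of the technical lemmas}\label{sub:technical}

\begin{proof}[Proof of lemma \ref{lem:spell}]
Put $\beta=\min(\alpha,1)$. Fix a sequence $e$ with $k$ jumps and an index $i$. Integrate \eqref{eq:density} in the variables $\tau_i$ and $\ell_j=\tau_{j+1}-\tau_j$, $1\le j<k$. The factor attached to any gap $\ell_j$, whether or not it is a dip, is at most $\ell_j^{\beta-1}$. The integral of $r$ such factors over gaps with sum at most one is $\Gamma(\beta)^r/\Gamma(\beta r+1)$, where $\Gamma$ here denotes the gamma function. This decays faster than any exponential in $r$.

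The condition $\tau_i\in I$ contributes a factor $|I|$. Suppose in addition that a spell inside $I$ starts at $\tau_i$. Then either $i$ is a dip and $\ell_i\le|I|$, or both $\ell_i\le|I|$ and $\ell_{i+1}\le|I|$. These cases contribute further factors $|I|^\alpha/\alpha$ and $|I|^{2\beta}/\beta^2$ respectively, and $2\beta\ge\alpha$. At least $k-3$ gaps remain to be integrated. The sum over $i\le k$, over the at most $|\mathcal E|^{k+1}$ sequences, and over $k$ therefore converges, even with the weight $kK^{k+1}$. This proves both claims.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:cells}]
Let $Z_k$ be the sum of $\prod_i|I_i|^s$ over all configurations of $k$ points, so that $Z_0=Z_1=1$. For $k\ge2$, a configuration is a pair of rescaled configurations, one in each half of $[0,1]$. Hence
\begin{equation}\label{eq:rec}
Z_k=2^{-sk}\sum_{j=0}^kZ_jZ_{k-j},\qquad k\ge2.
\end{equation}

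We claim that $Z(z)=\sum_kZ_kz^k$ is entire. Restrict all sums to configurations whose intervals have length at least $2^{-r}$. The restricted sums $Z_k^{(r)}$ are finite and satisfy \eqref{eq:rec} with $\le$ in place of equality. Since $2^{1-sk}\le2^{1-2s}<1$, the terms $j=0$ and $j=k$ can be moved to the left. This gives $Z_k^{(r)}\le z_0\sum_{j=1}^{k-1}Z_j^{(r)}Z_{k-j}^{(r)}$, with $z_0=(1-2^{1-2s})^{-1}$. Comparing with the Catalan recursion and letting $r\to\infty$, we find $Z_k\le(4z_0)^k$. So $Z$ has a positive radius of convergence $\rho$. By \eqref{eq:rec} and $2^{1-s}\ge1$, the coefficients of $Z(z)$ are at most those of $Z(2^{-s}z)^2$. Thus $\rho\ge2^s\rho$, which proves the claim.

Put $z_1=z|\mathcal E|K^s$. Since $\alpha\ge1$, every factor in the product in \eqref{eq:density} is at most one. The sum over all cells is therefore $\lesssim Z(z_1)$, which settles the case $a=0$.

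For $a\ge1$, a cell in $\Omega_a$ has a spell inside one of the $2^a$ dyadic intervals $I$ of length $2^{-a}$. This interval contains $j\ge2$ jumps. If $j=2$ they bound a dip, and the product in \eqref{eq:density} is at most $2^{-(\alpha-1)a}$. The complement of $I$ consists of dyadic intervals of lengths $2^{-1},\dots,2^{-a}$, and the parent of each contains $I$. The configuration is thus the union of rescaled configurations in $I$ and in these intervals. Up to a constant, the sum in the lemma is at most
\[
2^a\Big(Z_2z_1^2\,2^{-2sa}\,2^{-(\alpha-1)sa}+\sum_{j\ge3}Z_jz_1^j2^{-jsa}\Big)\prod_{i\ge1}Z(2^{-si}z_1).
\]
The product converges because $Z$ is entire and $Z(0)=1$. The bracket is $\lesssim2^{-(1+\alpha)sa}$ because $1+\alpha\le3$.
\end{proof}

\section{Proof of the rate theorem for counting processes}

Put $u=\frac13\log n$ and $\Psi=\Psi_n=(\lambda u^2/\pi^2)^{1/3}$. Every fixed power of $\log n$ is $e^{o(\Psi)}$.

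For $\mathbf k=(k_1,\dots,k_q)$, write $k=\sum_lk_l$ and $\Omega_{\mathbf k}=\{X_1=\mathbf k\}$. We identify a path in $\Omega_{\mathbf k}$ with the vector $\tau\in[0,1]^k$ of its event times, listed type by type and in increasing order within each type. For $1\le i\le k_l$, the inequality $X_{t,l}\ge i$ says that the $i$th event of type $l$ occurs by time $t$. So $A_g\cap\Omega_{\mathbf k}$ is empty or of the form $\{\tau\le s\}$ with $s\in[0,1]^k$.

\subsection{Proof of the upper bound}

We apply proposition \ref{prop:general} to the sets $\Omega_{\mathbf k}$ with $k\le\log n$ and the complement of their union. For large $n$ the complement has probability at most $1/n$, so by \eqref{eq:trivial} it contributes $\lesssim M/n$. There are $e^{o(\Psi)}$ other parts. Each has $\Delta_{\mathbf k}\le1+(n+1)^k$, and hence $H_{\mathbf k}\lesssim\log^2n$. Put $D=n^{1/3}e^\Psi$. It suffices to construct spaces such that, uniformly in $\mathbf k$,
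\begin{equation}\label{eq:goal}
\dim V_{\mathbf k}\le D,\qquad p_{\mathbf k}\le e^{o(\Psi)}D^2/n.
\end{equation}
Let $\eta=\Psi/u$. Then $\eta\asymp u^{-1/3}$ and $\lambda/(\pi\eta)^2=\Psi$.

\paragraph{Step 1: One coordinate.} Let $\phi_0=1$ and $\phi_j(x)=\sqrt2\cos(\pi jx)$ for $j\ge1$. Put $a_j(s)=\int_0^s\phi_j$ and $\bar\jmath=\max(j,1)$. We claim that, for $s\in[0,1]$,
\begin{equation}\label{eq:oned}
\sum_{j\ge0}\bar\jmath^{\,1-\eta}a_j(s)^2\le A:=\frac1{\pi^2\eta}+2,\qquad\sum_{j\ge0}\bar\jmath^{\,-1-\eta}\le A':=\frac1\eta+2.
\end{equation}
The second bound follows by comparison with an integral. The first sum equals
\[
s^2+\pi^{-2}\sum_{j\ge1}j^{-1-\eta}\big(1-\cos(2\pi js)\big).
\]
If $G$ is a standard gamma variable with shape $1+\eta$, then $j^{-1-\eta}=Ee^{-(j-1)G}$. Also, for $0\le y<1$,
\[
\sum_{j\ge1}y^{j-1}\cos(jx)=\frac{\cos x-y}{1-2y\cos x+y^2}\ge-1.
\]
Hence $\sum_{j\ge1}j^{-1-\eta}\cos(jx)\ge-1$, and the claim follows. For $s\in\{0,1\}$ the first sum in \eqref{eq:oned} is at most one.

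\paragraph{Step 2: The approximating space.} Divide $[0,1]$ into $b=\lceil u^{5/6}\rceil$ equal bins. The set $\Omega_{\mathbf k}$ is covered by the products of bins whose indices are non-decreasing within each type. There are $\prod_l\binom{b+k_l-1}{k_l}$ such cubes. Put
\[
U=(A')^k\prod_l\binom{b+k_l-1}{k_l},\qquad R=(D/U)^{1/(1+\eta)}.
\]
On each cube, rescaled to $[0,1]^k$, take the functions $\prod_i\phi_{j_i}$ with $\prod_i\bar\jmath_i\le R$. Restrict them to $\Omega_{\mathbf k}$, extend them by zero, and let $V_{\mathbf k}$ be their span. By the second bound in \eqref{eq:oned}, their number is at most $R^{1+\eta}U=D$.

Let $v_s\in V_{\mathbf k}$ be the truncated expansion of $\one\{\tau\le s\}$, taken cube by cube. Since $|a_j\phi_j|\le1$, we have $|v_s|\le D$.

\paragraph{Step 3: The population error.} For a given cube, let $\nu$ count the coordinates $i$ whose side is not the bin containing $s_i$. By Parseval's identity and step 1, the mean squared error over that cube is at most $R^{-(1-\eta)}A^{k-\nu}$.

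Within type $l$, at most $\binom{k_l}{\nu}\binom{b+\nu-1}{\nu}$ choices of bins have $\nu$ such coordinates. Take $y=u^{-1/4}$ and $x=1/(Ay)$, so that $x=o(1)$ and $by=o(\Psi)$. Then
\[
\sum_\nu\binom{k_l}\nu\binom{b+\nu-1}\nu A^{-\nu}\le(1+x)^{k_l}(1-y)^{-b}=(1+x)^{k_l}e^{o(\Psi)}.
\]
The density of $\tau$ on $\Omega_{\mathbf k}$ is at most $K\prod_l\lambda_l^{k_l}$, and each cube has volume $b^{-k}$. Since $U,D\ge1$, we also have $R^{-(1-\eta)}\le UD^{-1+2\eta}$. Put $z_l=(1+x)AA'\lambda_l/b$, which tends to zero. Then
\begin{align*}
E\big[\one_{\Omega_{\mathbf k}}(\one\{\tau\le s\}-v_s)^2\big]&\le e^{o(\Psi)}D^{-1+2\eta}\prod_l\binom{b+k_l-1}{k_l}z_l^{k_l}\\
&\le e^{o(\Psi)}D^{-1+2\eta}\prod_l(1-z_l)^{-b}.
\end{align*}
Now $b\sum_lz_l\sim\lambda/(\pi\eta)^2=\Psi$ and $\eta\log D\sim\Psi$. As $D^3=ne^{3\Psi}$, the last bound equals
\[
e^{(3+o(1))\Psi}/D=e^{o(\Psi)}D^2/n.
\]

\paragraph{Step 4: The empirical error.} For functions $F_1,\dots,F_r$ with values in $[0,\beta]$, exponential moments give
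\begin{equation}\label{eq:max}
E\max_jP_nF_j\le2\max_jP_0F_j+\beta(\log r)/n.
\end{equation}
Apply this to the squared errors of step 3, for $s\in\{0,1/n,\dots,1\}^k$, with $\beta=(1+D)^2$. The expected maximal empirical error over this grid is at most $e^{o(\Psi)}D^2/n$.

Rounding an arbitrary $s$ to the grid changes $\one\{\tau\le s\}$ only on paths with an event in one of $k$ grid intervals. A given grid interval contains an event with probability at most $K\lambda/n$. By \eqref{eq:max} again, the expected maximal squared empirical error from rounding is $\lesssim k(\log n)/n$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of the lower bound}

Fix $\epsilon\in(0,1)$. Let $k_l=\lfloor\Psi\lambda_l/\lambda\rfloor$, so that $k=\Psi+O(1)$.

\paragraph{Step 1: An orthogonal family.} Divide $[0,1]$ into $b=k^2$ equal bins. Consider the $Q=\prod_l\binom b{k_l}$ cubes whose bin indices increase strictly within each type. As a subset of $\Omega_{\mathbf k}$, each has probability $v=e^{-\lambda}\prod_l(\lambda_l/b)^{k_l}$, and $\tau$ is uniform on it. By Stirling's formula,
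\begin{equation}\label{eq:Qv}
Qv=(e\lambda/k)^ke^{o(k)},\qquad\log Q=O(k\log k).
\end{equation}
Put
\[
r=\big\lceil n^{1/3}e^{(1-\epsilon)k}/Q\big\rceil,\qquad u_0=u-u^{5/6},\qquad R=\frac{2r\,(k-1)!}{u_0^{k-1}}=r\Big(\frac k{eu}\Big)^ke^{o(k)}.
\]
For large $n$ we have $\log(R/2)=u+O(k\log u)\ge u_0$. By taking integer parts, the number of $j\in\{1,2,\dots\}^k$ with $\prod_ij_i\le R$ is at least the volume of $\{x\in[1,\infty)^k:\prod_ix_i\le R\}$. This volume is
\[
\int_1^R\frac{(\log y)^{k-1}}{(k-1)!}\,dy\ge\frac R2\,\frac{u_0^{k-1}}{(k-1)!}=r.
\]

Select $r$ such indices. For each cube and each selected $j$, take the function $\prod_i\sqrt2\sin(\pi j_ix_i)$ in the rescaled coordinates of the cube, extended by zero. This gives $Qr$ continuous functions $\psi_1,\dots,\psi_{Qr}$ on $[0,1]^k$. Regarded as functions of the path that vanish off $\Omega_{\mathbf k}$, they are orthogonal in $L_2(P_0)$ with squared norm $v$. For $\omega\in\{0,1\}^{Qr}$, put $F_\omega=(nv)^{-1/2}\sum_i\omega_i\psi_i$. Then
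\begin{equation}\label{eq:iso}
\|F_\omega-F_{\omega'}\|_{P_0,2}^2=|\omega-\omega'|/n.
\end{equation}

\paragraph{Step 2: The variation.} Each $\psi_i$ is a product of absolutely continuous functions that vanish at $1$. Therefore
\begin{equation}\label{eq:mix}
F_\omega(\tau)=(-1)^k\int\one\{\tau\le s\}\,\partial_1\cdots\partial_kF_\omega(s)\,ds.
\end{equation}
Let $W=\int|\partial_1\cdots\partial_kF_\omega|$. The integral over one cube is unchanged by rescaling the cube to $[0,1]^k$. The Cauchy--Schwarz inequality and the orthogonality of the cosines give $W\le(nv)^{-1/2}Q\,\pi^kR\sqrt r$. Using \eqref{eq:Qv} and $k^3\sim\lambda u^2/\pi^2$, we get
\[
W^2\le\frac{(Qr)^3}n\cdot\frac{\pi^{2k}(R/r)^2}{Qv}=e^{3(1-\epsilon)k}\Big(\frac{\pi^2k^3}{e^3\lambda u^2}\Big)^ke^{o(k)}=e^{-3\epsilon k+o(k)}.
\]
Thus $W\to0$ uniformly in $\omega$.

\paragraph{Step 3: Passing to the monitoring times.} Let $\bar\tau_i=\lceil m\tau_i\rceil/m$ and $\theta_\omega=\one_{\Omega_{\mathbf k}}F_\omega(\bar\tau)$. We have
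\[
\one_{\Omega_{\mathbf k}}=\prod_l\big(\one\{X_{1,l}\ge k_l\}-\one\{X_{1,l}\ge k_l+1\}\big).
\]
The condition $\bar\tau_i\le s_i$ is either impossible or a lower bound on a count at time $\lfloor ms_i\rfloor/m\in T_m$. So $\one_{\Omega_{\mathbf k}}\one\{\bar\tau\le s\}$ is a signed sum of at most $2^q$ orthant indicators. By \eqref{eq:mix} and step 2, $\theta_\omega\in\mathcal F_{T_m,1}$ for large $n$.

The first partial derivatives of $F_\omega$ are bounded by $(nv)^{-1/2}r\,2^{k/2}\pi bR=n^{1/6+o(1)}$. Since $m\ge n$, it follows that $\|\theta_\omega-F_\omega\|_\infty\le n^{-5/6+o(1)}=o(n^{-1/2})$, uniformly in $\omega$. In view of \eqref{eq:iso}, lemma \ref{lem:assouad} applies with $c_1=1/2$ and $c_2=2$. It gives
\[
\mathcal R_n(T_m,M)\gtrsim Qr/n\ge n^{-2/3}e^{(1-\epsilon)k}.
\]
Since $k\sim\Psi$ and $\epsilon$ is arbitrary, the proof is complete. \qed

\end{document}
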